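# How Narrow Can a Stable Network Be? The Effect of the Activation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanin and Rolnick showed that a randomly initialized ReLU net keeps its activation lengths steady only if its width grows linearly with its depth $d$. We determine how far a free choice of activation function can lower this requirement. Call a fully connected net with independent Gaussian weights *$\varepsilon$-stable* if, for each input, with probability at least $1/2$ every layer has normalized squared length within a factor $e^{\pm\varepsilon}$ of that of the input. When all layers share one activation, we prove that the least width of an $\varepsilon$-stable net is
$$\min\{d,\ e^{\pi^2/(2\varepsilon)}\log d\},$$
up to factors polynomial in $1/\varepsilon$. When the activation may change from layer to layer, the same holds with $e^{\Theta(\log^2(1/\varepsilon))}$ in place of $e^{\pi^2/(2\varepsilon)}$. The lower bounds cover all measurable activations and all bias distributions. The upper bounds are attained by small Lipschitz perturbations of ReLU.

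## 1 Introduction

Let $M_j$ be the mean squared activation in layer $j$ of a network at initialization. Hanin and Rolnick [7] isolated two obstacles to the start of training:

- **(FM1):** the mean of $M_d$ is exponentially large or small in the depth $d$.
- **(FM2):** the spread of $M_1,\dots,M_d$ is exponentially large in $d$.

In fully connected ReLU nets, weight variance $2/\text{fan-in}$ removes FM1. FM2 is then governed by $\sum_j1/n_j$, the sum of the reciprocal widths. Thus width linear in $d$ is the price of keeping every $M_j$ close to $M_0$. Other activations are left for future work in [7].

We ask for the lowest price over all activations. Our main contributions are:

- **Logarithmic width suffices.** Arbitrarily close to ReLU there is an activation for which width $O(\log d)$ preserves the length of any given input and avoids FM1 and FM2. The sum $\sum_j 1/n_j$ may be exponentially large in the width. No choice of activations achieves width $o(\log d)$.
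- **With one activation, the linear law is optimal up to depth $e^{\pi^2/(2\varepsilon)}$.** Here $\varepsilon$ is the tolerated error in $\log M_j$. Beyond that depth, the optimal width is $e^{\pi^2/(2\varepsilon)}\log d$. Both statements hold up to powers of $\varepsilon$, so the constant $\pi^2/2$ is sharp.
- **With layer-dependent activations, the cost of accuracy is quasi-polynomial.** The factor $e^{\pi^2/(2\varepsilon)}$ falls to $e^{\Theta(\log^2(1/\varepsilon))}$. In particular, no sequence of activations achieves width $\mathrm{poly}(1/\varepsilon)\log d$.

## 2 Related Work

Hanin and Nica [6] sharpened the estimates of [7] to a log-normal limit law. It shows that ReLU nets need linear width for typical initializations, and not only for second moments. Arpit and Bengio [2] give sufficient widths for norm preservation in ReLU nets. Kogler, Schwarz and Kittle [10] prove limit theorems for the log-length in leaky ReLU nets and tune the initialization to cancel its drift. For more general activations, Hanin [5] computes finite-width corrections that are again governed by depth over width. These works fix the activation or assume that it is regular. We know of no earlier lower bound on the width that is uniform over activations.

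At infinite width, lengths follow the deterministic map of Poole et al. [13]. Self-normalizing networks [9] give this map one attracting fixed point, which steadies the lengths by erasing that of the input. Closest to our first construction is the work of Wolinski and Arbel [17], who used a log-periodic activation to show that the length map can have infinitely many stable fixed points. We take the idea of log-periodic activations from them. What we add is the finite-width analysis, the proof that such activations are optimal, and the layer-dependent theory. Orthogonal initialization [15] controls lengths through dependent weights and lies outside our model.

Several other ideas are borrowed. Discrete attractors are known to protect analog memories from noise [8]. Logarithmic layer size is the threshold for broadcasting a bit through noisy layered graphs [11]. The attenuation $e^{-\pi\omega/2}$ that appears below is the classical source of ill-conditioning in Laplace inversion [12]. Our second construction generates high frequencies from low ones by Lie brackets, as in control theory [1]. It uses nested group commutators as in the Solovay–Kitaev theorem [3], estimated on shrinking complex domains as in Ghys [4].

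## 3 Results

This section states the results informally and gives the intuition behind them. Precise statements are in §5 and proofs are in the appendices.

### 3.1 Avoiding FM1 and FM2 at Logarithmic Width

In a ReLU net of width $n$, the log-length $X_j=\log M_j$ is a random walk with steps of size about $n^{-1/2}$. Consider instead
$$\phi(s)=\mathrm{ReLU}(s)\sqrt{1+\kappa\sin(\omega\log s^2+\vartheta)},\qquad \phi(0)=0. \tag{1}$$
For a suitable phase, this adds a drift of about $a\sin(\omega X_j)$ to the walk, with $a$ proportional to $\kappa$. The walk moves by at most about $\pi/\omega$, reaches a stable zero of the drift, and remains there for a time exponential in $n$.

**Theorem 1 (Logarithmic width (informal)).** *For every fixed tolerance, width of order $\log d$ is necessary and sufficient to preserve lengths through $d$ layers.*

### 3.2 One Activation: The Cost of Accuracy

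Tolerance $\varepsilon$ requires $\omega\approx\pi/\varepsilon$. Averaging over a Gaussian preactivation damps frequency $\omega$ by about $e^{-\pi\omega/2}$, so the drift is at most about $e^{-\pi^2/(2\varepsilon)}$. The width must be large enough for so weak a drift to beat the noise.

**Theorem 2 (One activation (informal)).** *Up to powers of $\varepsilon$, no activation does better than the better of ReLU and (1). The optimal width is $\min\{d,e^{\pi^2/(2\varepsilon)}\log d\}$.*

The reason is that a suitably defined drift is holomorphic in a strip, however irregular the activation is. To hold every input in place it needs many zeros, and many zeros force it to be small.

### 3.3 Layer-Dependent Activations

The frequencies $\omega=1$ and $\omega=2$ are damped only by constant factors. Applying two drifts and then undoing them in the same order leaves their commutator, which contains the sum of the two frequencies. Repeating this along the Fibonacci numbers reaches frequency $1/\varepsilon$ in $O(\log(1/\varepsilon))$ rounds. Each round multiplies the number of layers by a power of $1/\varepsilon$.

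**Theorem 3 (Layer-dependent activations (informal)).** *Up to powers of $\varepsilon$, the optimal width over all sequences of activations is $\min\{d,e^{\Theta(\log^2(1/\varepsilon))}\log d\}$.*

The lower bound is a renormalization argument. In a stable net, we can compose $\varepsilon^{-c}$ times as many length maps at the cost of shrinking their disc of holomorphy by a constant factor. No trap of size $\varepsilon$ can form until this has been done on the order of $\log(1/\varepsilon)$ times.

These costs arise because activations act on one neuron at a time. A layer allowed to rescale its whole output could round $\log M_j$ to a multiple of $\varepsilon$, and by Bernstein's inequality width $O(\varepsilon^{-2}\log d)$ would then suffice.

## 4 Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. Throughout, $d\ge2$.

**Definition 1 (Random nets).** Fix widths $n_0,\dots,n_d$, Borel functions $\phi_j:\mathbb R\to\mathbb R$, and probability measures $\nu^{(j)}$ on $\mathbb R$. For an input $\mathrm{act}^{(0)}\in\mathbb R^{n_0}$, set
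$$\mathrm{act}^{(j)}_\beta=\phi_j\Big(b^{(j)}_\beta+\sum_{\alpha=1}^{n_{j-1}}\mathrm{act}^{(j-1)}_\alpha w^{(j)}_{\alpha,\beta}\Big),\qquad M_j=\frac{\|\mathrm{act}^{(j)}\|^2}{n_j},\qquad X_j=\log M_j.$$
The weights $w^{(j)}_{\alpha,\beta}\sim N(0,2/n_{j-1})$ and biases $b^{(j)}_\beta\sim\nu^{(j)}$ are all independent. The *width* is $n=\max_{j\ge1}n_j$. The net is *homogeneous* if $(n_j,\phi_j,\nu^{(j)})$ is the same for all $j\ge1$.

Other weight variances can be absorbed into $\phi_j$ and $\nu^{(j)}$. The lengths form a Markov chain, which we realize as
$$M_j=\frac1{n_j}\sum_{\beta=1}^{n_j}\phi_j\big(\sqrt{2M_{j-1}}\,Z_{j,\beta}+b^{(j)}_\beta\big)^2 \tag{2}$$
with independent standard Gaussians $Z_{j,\beta}$. As in [7], $\widehat{\mathrm{Var}}[M]$ is the empirical variance of $M_1,\dots,M_d$.

**Definition 2 (Stability).** A random net is *$\varepsilon$-stable* if, for every nonzero input,
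$$\mathbb P\big(|X_j-X_0|\le\varepsilon\ \text{ for all } j\le d\big)\ge\tfrac12 .$$

Comparing with $X_0$ excludes degenerate ways of avoiding FM1 and FM2, such as a constant activation.

## 5 Formal Statements

We begin with the constructions.

**Theorem 4.** *Let $0<\varepsilon\le1/2$. There exist*

*(a) a single activation, for use at any width $n\ge C\varepsilon^{-5}e^{\pi^2/(2\varepsilon)}\log(d/\varepsilon)$, and*

*(b) a periodic sequence of activations, for use at any width $n\ge e^{C\log^2(1/\varepsilon)}\log d$,*

*depending only on $\varepsilon$, with the following properties. Each activation differs from ReLU by an $\varepsilon$-Lipschitz function that vanishes on $(-\infty,0]$. The net of depth $d$, constant width $n$ and zero biases is $\varepsilon$-stable, and for every nonzero input*
$$\mathbb E\Big[\max_{j\le d}\big(M_j/M_0-1\big)^2\Big]\le3\varepsilon^2. \tag{3}$$

By (3), $|\mathbb E[M_d]-M_0|\le2\varepsilon M_0$ and $\mathbb E\big[\widehat{\mathrm{Var}}[M]\big]\le3\varepsilon^2M_0^2$. So neither FM1 nor FM2 occurs. Our main result is the converse.

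**Theorem 5.** *Let an $\varepsilon$-stable random net have depth $d$ and width $n$.*

*(a) For every $\varepsilon>0$, we have $n\ge(\log d)/(5\varepsilon)$.*

*(b) If $\varepsilon\le1/2$ and the net is homogeneous, then $n\ge\varepsilon^C\min\{d,\ e^{\pi^2/(2\varepsilon)}\log d\}$.*

*(c) If $\varepsilon\le1/2$, then $n\ge\varepsilon^C\min\{d,\ e^{c\log^2(1/\varepsilon)}\log d\}$.*

Let $n_{\rm hom}(\varepsilon,d)$ and $n_{\rm all}(\varepsilon,d)$ be the least widths of $\varepsilon$-stable nets of depth $d$, among homogeneous nets and among all nets respectively.

**Corollary 1 (Optimal width).** *For all $d\ge2$ and $0<\varepsilon\le1/2$,*
$$\varepsilon^C\le\frac{n_{\rm hom}(\varepsilon,d)}{\min\{d,\ e^{\pi^2/(2\varepsilon)}\log d\}}\le\varepsilon^{-C}$$
*and*
$$\varepsilon^C\min\{d,\ e^{c\log^2(1/\varepsilon)}\log d\}\le n_{\rm all}(\varepsilon,d)\le\varepsilon^{-C}\min\{d,\ e^{C\log^2(1/\varepsilon)}\log d\}.$$

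## 6 Conclusion

For independent Gaussian weights, the linear relation between width and depth found in [7] holds for every activation up to a critical depth, with losses only polynomial in $1/\varepsilon$. Past that depth, a small change to ReLU makes the relation logarithmic. The critical depth is $e^{\pi^2/(2\varepsilon)}$ for one activation and $e^{\Theta(\log^2(1/\varepsilon))}$ for a sequence of activations.

We have not determined the constant in the second exponent or the polynomial factors. The results concern lengths at initialization, and we make no claim about angles between inputs or about training speed. Some assumption on the weight law is needed, since a linear net of width one with weights $\pm1$ preserves length exactly. It would be interesting to know which smooth weight laws obey the same bounds.

## A Proof of Theorem 4

### A.1 Reduction to a deterministic problem

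Take $\phi$ as in (1), with $\omega\ge1$ and $0\le\kappa\le1/2$. Differentiating shows that $\phi-\mathrm{ReLU}$ is $3\kappa\omega$-Lipschitz. For $q>0$ and a standard Gaussian $Z$,
$$\mathbb E\big[(\sqrt{2q}\,Z)^{2+2i\omega}\mathbf 1_{Z>0}\big]=q^{1+i\omega}\,4^{i\omega}\,\frac{\Gamma(3/2+i\omega)}{\Gamma(3/2)}.$$
The last ratio has modulus
$$\mu(\omega)=\sqrt{\frac{1+4\omega^2}{\cosh\pi\omega}}\le1.$$
So for any prescribed $\theta$ we can choose $\vartheta$ such that
$$\mathbb E\big[\phi(\sqrt{2q}\,Z)^2\big]=q\big(1+a\sin(\omega\log q+\theta)\big),\qquad a=\kappa\mu(\omega). \tag{4}$$

A *schedule* is an $m$-periodic sequence of such activations, with parameters $(a_j,\omega_j,\theta_j)$. We call each period a *block* and put $A=a_1+\dots+a_m$. Consider real sequences satisfying
$$x_j=x_{j-1}+\log\big(1+a_j\sin(\omega_jx_{j-1}+\theta_j)\big)+\xi_j, \tag{5}$$
where every partial sum of the $\xi_j$ within a block, counted from the start of that block, has absolute value at most $\rho$. The schedule is *$(\varepsilon,\rho)$-trapping* if every such sequence satisfies $|x_j-x_0|\le\varepsilon$ for all $j$.

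**Lemma 1.** *Suppose a schedule is $(\varepsilon,\rho)$-trapping, with $\varepsilon\le 1/2$ and $\rho\le1$. If $n\ge Cm\rho^{-2}(A+\log(d/\varepsilon))$, then the net of width $n$ with zero biases is $\varepsilon$-stable and satisfies (3).*

*Proof.* Extend the net to a whole number of blocks; there are at most $d$ of them. By (2) and (4),
$$M_j=M_{j-1}\big(1+a_j\sin(\omega_jX_{j-1}+\theta_j)\big)(1+\zeta_j).$$
Given the past, $1+\zeta_j$ is an average of $n$ independent nonnegative variables of mean one, bounded by $6Z_{j,\beta}^2$. (If $M_{j-1}=0$, then $M_j=0$ and we set $\zeta_j=0$.) Hence, conditionally on the past,
$$\mathbb E\zeta_j^2\le C/n,\qquad\mathbb E(1+\zeta_j)^4\le1+C/n,\qquad\mathbb P(|\zeta_j|>s)\le2e^{-cns^2}\quad(0\le s\le1).$$
The last bound is Bernstein's inequality [16].

While $M_j>0$, the log-lengths satisfy (5) with $\xi_j=\log(1+\zeta_j)$. Call a block *bad* if one of its partial sums exceeds $\rho$ in absolute value. The variable $\xi_j\mathbf 1_{|\zeta_j|\le1/2}$ is conditionally sub-Gaussian with variance proxy $C/n$. Its conditional mean is at most $3\mathbb E\zeta_j^2\le C/n$ in absolute value, and $Cm/n\le\rho/2$. By the maximal Azuma inequality, a block is bad with conditional probability at most
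$$2me^{-cn}+2e^{-cn\rho^2/m}\le p:=4e^{-c'n\rho^2/m},$$
where $c'>0$ is absolute.

Let $\chi_b$ indicate that block $b$ is bad. Let $G_b\ge1$ be $e^A$ times the largest partial product of the $1+\zeta_j$ in that block, including the empty product. Within the block, the length grows by a factor at most $G_b$. Doob's inequality and $n\ge m$ give $\mathbb E[G_b^4\mid\text{past}]\le Ce^{4A}$. By Cauchy–Schwarz and the assumption on $n$,
$$\mathbb E[\chi_be^{2\varepsilon}G_b^2\mid\text{past}]\le Ce^{2A}\sqrt p\le\varepsilon^2/(10d).$$

Throughout a run of good blocks, $X_j$ stays within $\varepsilon$ of its value at the start of the run. So $R=\max_{0\le j\le d}M_j/M_0\ge1$ satisfies $R\le e^\varepsilon\prod_b(e^\varepsilon G_b)^{\chi_b}$. Therefore
$$\mathbb E[R^2\mathbf 1_{\text{some block is bad}}]\le e^{2\varepsilon}\,\mathbb E\Big[\prod_b(1+\chi_be^{2\varepsilon}G_b^2)-1\Big]\le e\,(e^{\varepsilon^2/10}-1)\le\varepsilon^2.$$
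In particular, all blocks are good with probability at least $3/4$, which gives stability. The left side of (3) is at most $(e^\varepsilon-1)^2+\varepsilon^2\le3\varepsilon^2$. ∎

**Lemma 2.** *Let $0<\alpha\le1/\omega$ and $0\le\eta\le1$. If $y_{b+1}=y_b+\alpha(\sin(\omega y_b)+e_b)$ with $|e_b|\le\eta$, then $|y_b-y_0|\le\pi(1+\eta)/\omega$ for all $b$.*

*Proof.* Within distance $(\pi+2\arcsin\eta)/\omega\le\pi(1+\eta)/\omega$ of $y_0$ there are points $y^-\le y_0\le y^+$ with $\sin\omega y^-\ge\eta$ and $\sin\omega y^+\le-\eta$. The map $y\mapsto y+\alpha\sin\omega y$ is nondecreasing, so the recursion never leaves $[y^-,y^+]$. ∎

### A.2 Proof of part (a)

Set
$$\omega=\pi/\varepsilon+6,\quad m=\lceil1/\mu(\omega)\rceil,\quad\alpha=\omega^{-2},\quad a=\alpha/m,\quad\rho=\omega^{-3},$$
and use the parameters $(a,\omega,0)$ in every layer. Then $\kappa\le\omega^{-2}$, so $3\kappa\omega\le\varepsilon$.

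Within a block, a sequence (5) moves by at most $2ma+\rho\le3\omega^{-2}$. Consequently,
$$|x_m-x_0-\alpha\sin\omega x_0|\le ma\cdot\omega\cdot3\omega^{-2}+ma^2+\rho\le5\alpha/\omega,$$
and the same holds for each later block. Lemma 2 with $\eta=5/\omega$ gives, for all $j$,
$$|x_j-x_0|\le\frac\pi\omega+\frac{5\pi+3}{\omega^2}\le\frac\pi{\omega-6}=\varepsilon.$$
So the schedule is $(\varepsilon,\rho)$-trapping. Since $A\le1$ and $m\le C\varepsilon e^{\pi^2/(2\varepsilon)}$, Lemma 1 proves (a). ∎

### A.3 Proof of part (b)

Fix a small $\delta>0$. A *gate* is the time-$\delta$ flow on $\mathbb R$ of a vector field $k^{-1}\sin(kx+\theta)$ with $k\in\{1,2\}$. The inverse of a gate is the gate with phase $\theta+\pi$. A *word* is a finite composition of gates.

For an increasing diffeomorphism $P$ of $\mathbb R$, put
$$|P|=\sup|P-\mathrm{id}|+\sup|\log P'|.$$
This quantity is subadditive under composition and invariant under inversion. The *reach* of a word is the maximum of $|P|$ over its consecutive subwords $P$. Let $k_0=1$, $k_1=2$ and $k_{i+1}=k_i+k_{i-1}$, and write $S_w=\{z:|\operatorname{Im}z|<w\}$.

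**Lemma 3.** *There is an absolute constant $\Lambda\ge2$ with the following property. If $\delta\le\Lambda^{-i-1}$, then for every $\theta$ there is a word $W_{i,\theta}$ of length at most $(10/\delta)^i$ and reach at most $\Lambda^{i+1}\delta$. It extends holomorphically to $S_{1/k_i}$ and satisfies there*
$$\Big|W_{i,\theta}(z)-z-\frac\delta{k_i}\sin(k_iz+\theta)\Big|\le\frac{\Lambda^{i+1}\delta^2}{k_i}.$$

*Proof.* For $i=0,1$, take a single gate. We now pass from $i-1$ and $i$ to $i+1$. All implied constants are independent of $i$ and $\Lambda$, and $\delta\le1/\Lambda$ is as small as we wish.

Use the variable $\zeta=k_{i+1}z$, and put $\lambda_1=k_{i-1}/k_{i+1}\in[1/3,2/5]$ and $\lambda_2=1-\lambda_1$. In this variable, $P=W_{i-1,\theta_1}=\mathrm{id}+f$ and $Q=W_{i,\theta_2}=\mathrm{id}+g$ are holomorphic on $S_{3/2}$. With $Y_l=\lambda_l\zeta+\theta_l$,
$$f=\frac\delta{\lambda_1}\sin Y_1+O(\Lambda^{i+1}\delta^2),\qquad g=\frac\delta{\lambda_2}\sin Y_2+O(\Lambda^{i+1}\delta^2).$$
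Thus $f,g=O(\delta)$. By Cauchy's estimate, their first two derivatives are $O(\delta)$ on any fixed smaller strip. On such a strip,
$$QP=\mathrm{id}+f+g+g'f+O(\delta^3),\qquad PQ=\mathrm{id}+f+g+f'g+O(\delta^3).$$
By the contraction principle, $PQ$ has a holomorphic inverse on a slightly smaller strip. This inverse extends the real one and has derivative $1+O(\delta)$. Hence, on $S_{4/3}$,
$$\begin{aligned}Q^{-1}P^{-1}QP&=\mathrm{id}+g'f-f'g+O(\delta^3)\\&=\mathrm{id}+\frac{\delta^2}{\lambda_1\lambda_2}\big(\lambda_2\sin Y_1\cos Y_2-\lambda_1\cos Y_1\sin Y_2\big)+O(\Lambda^{i+1}\delta^3).\end{aligned}$$

Let $W$ be the composition of the two commutators with $(\theta_1,\theta_2)=(\theta,0)$ and $(\theta+\pi/2,-\pi/2)$. Adding their main terms gives, on $S_{5/4}$,
$$W(\zeta)=\zeta+\lambda\delta^2\sin(\zeta+\theta)+O(\Lambda^{i+1}\delta^3),\qquad\lambda=\frac{\lambda_2-\lambda_1}{\lambda_1\lambda_2}\in\Big[\frac56,\frac32\Big].$$
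Define $W_{i+1,\theta}=W^K$ with $K=\lfloor1/(\lambda\delta)\rfloor$. An orbit starting in $S_1$ moves by $O(\delta)$ during these $K$ steps, so
$$W^K(\zeta)=\zeta+\delta\sin(\zeta+\theta)+O(\Lambda^{i+1}\delta^2)\qquad\text{on }S_1.$$

The word $W$ consists of eight earlier words or their inverses. So the bound on the length grows by a factor at most $8K\le10/\delta$. In the original variable $|W|=O(\delta^2)$, and the reach of $W^K$ is at most
$$2\,\mathrm{reach}(W)+K|W|\le16\Lambda^{i+1}\delta+O(\delta).$$
A sufficiently large $\Lambda$ closes the induction. ∎

Let $i$ be minimal with $k:=k_i\ge20/\varepsilon$, so that $i=O(\log(1/\varepsilon))$. Put $\delta=\varepsilon\Lambda^{-i-1}/20$ and $\alpha=\delta/k$. The word $W_{i,0}$ has length $N\le e^{C\log^2(1/\varepsilon)}$ and reach at most $\varepsilon/20$. On $\mathbb R$ it satisfies
$$|W_{i,0}(x)-x-\alpha\sin kx|\le\alpha/40.$$

Split each gate into $T$ flows of duration $\delta/T$. This gives maps $\Phi_1,\dots,\Phi_m$ with $m=NT$. Any composition $P$ of consecutive $\Phi_j$ has $|P|\le\varepsilon/20+4\delta\le\varepsilon/4$, and so is $2$-Lipschitz.

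If $\Phi_j$ is a flow of $\omega_j^{-1}\sin(\omega_jx+\theta_j)$, give layer $j$ the parameters $(a_j,\omega_j,\theta_j)$ with $a_j=\delta/(\omega_jT)$, and repeat periodically. Since $\mu(1),\mu(2)\ge1/4$, these activations satisfy $3\kappa\omega\le12\delta\le\varepsilon$.

A sequence (5) has $|x_j-\Phi_j(x_{j-1})|\le C/T^2+2\rho$. Telescoping with the Lipschitz bound gives, for $j\le m$,
$$|x_j-\Phi_j\cdots\Phi_1(x_0)|\le2m(C/T^2+2\rho)\le\alpha/4,$$
once we choose $T=\lceil16CN/\alpha\rceil$ and $\rho=\alpha/(32m)$. Lemma 2 with $\omega=k$ and $\eta=1/2$ shows that the endpoints of all blocks lie within $3\pi/(2k)\le\varepsilon/4$ of $x_0$. Inside a block the sequence moves by at most $\varepsilon/4+\alpha/4\le\varepsilon/2$.

So the schedule is $(\varepsilon,\rho)$-trapping. Each of $m$, $A$ and $1/\rho$ is at most $e^{C\log^2(1/\varepsilon)}$, and Lemma 1 proves (b). ∎

## B Proof of Theorem 5

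### B.1 Proof of part (a)

Fix a layer $j$. Stability for an input with $X_0=-3\varepsilon$ yields a state $x'\in[-4\varepsilon,-2\varepsilon]$ with $\mathbb P(X_j\le-2\varepsilon\mid X_{j-1}=x')\ge1/2$.

If $q\ge q'$, the density of $N(0,2q)$ is at least $\sqrt{q'/q}$ times that of $N(0,2q')$. By (2), every $x\in[-\varepsilon,\varepsilon]$ therefore satisfies
$$\mathbb P(X_j\le-2\varepsilon\mid X_{j-1}=x)\ge\tfrac12e^{-5\varepsilon n/2}.$$
Stability for $X_0=0$ now gives $de^{-5\varepsilon n/2}\le2\log2\le\sqrt d$, which proves (a). ∎

For $\varepsilon$ bounded away from zero, (a) implies (b) and (c) after enlarging $C$. From now on, $\varepsilon$ is smaller than a suitable absolute constant.

### B.2 Three tools

For a general activation, $M_j$ need not have a mean. We work instead with the bounded variable
$$U_j=1-e^{-M_j}=\sigma(X_j),\qquad\sigma(x)=1-\exp(-e^x),\qquad0<\sigma'\le1.$$

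**Lemma 4 (Holomorphy).** *For each layer there is a function $\psi_j$, holomorphic on $\operatorname{Re}q>0$, such that for real $q>0$ we have $0\le\psi_j(q)\le n_j$ and*
$$\mathbb E[e^{-M_j}\mid M_{j-1}=q]=\big(1-\psi_j(q)/n_j\big)^{n_j}\le e^{-\psi_j(q)}. \tag{6}$$
*Moreover,*
$$|\psi_j(q)|\le\sqrt{q_0/|q|}\ \psi_j(q_0)\qquad\text{whenever }q_0>0\text{ and }\operatorname{Re}(1/q)\ge1/q_0. \tag{7}$$

*Proof.* Let $\gamma(s)=n_j\,\mathbb E[1-\exp(-\phi_j(s+b)^2/n_j)]\in[0,n_j]$, where $b\sim\nu^{(j)}$. Set
$$\psi_j(q)=\int_{\mathbb R}\gamma(s)\,(4\pi q)^{-1/2}e^{-s^2/(4q)}\,ds.$$
This is holomorphic because $\gamma$ is bounded. Independence of the terms in (2) gives (6). Taking absolute values under the integral gives (7). ∎

To *steer* layer $j$ by $h_j$ means to give the $Z_{j,\beta}$ in (2) variance $e^{h_j}$, where $h_j$ may depend on the past. The layer then acts as if its input state were $X_{j-1}+h_j$. We write $\mathbb Q$ for the steered law.

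**Lemma 5 (Steering).** *Start the chain from any state and steer $m$ layers with $|h_j|\le h\le1$. If an event $E$ determined by these layers has $\mathbb Q(E)\ge p>0$, then*
$$\mathbb P(E)\ge(p/e)\exp(-nmh^2/p).$$

*Proof.* By the chain rule for relative entropy,
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)=\mathbb E_{\mathbb Q}\sum_j\tfrac12n_j(e^{h_j}-1-h_j)\le nmh^2.$$
Put $p'=\mathbb Q(E)$. Data processing and the inequality $(1-p')\log(1-p')\ge-p'$ give $nmh^2\ge p'\log(p'/\mathbb P(E))-p'$. Rearranging gives the claim with $p'$ in place of $p$, and the bound increases with $p'$. ∎

**Lemma 6.** *Let $B\ge1$, and let $m_*$ be an integer in $[B,e^B]$. Suppose that*
$$d\le Bm\exp(Bn/m)\qquad\text{for all integers }m\in[B,m_*]. \tag{8}$$
*Then $n\ge\min\{d,m_*\log d\}/(6B^2)$.*

*Proof.* We may assume $d>6B^2$. Take $m=\min\{m_*,\lfloor d/(3B)\rfloor\}\ge B$. Then $L=\log(d/(Bm))\ge1$, and (8) gives $n\ge mL/B$. If $m<m_*$, this is at least $d/(6B^2)$. If $m=m_*$, use $\log d\le L+2B\le3BL$. ∎

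### B.3 Proof of part (b)

All layers now have the same $\psi$. Define the drift
$$D(x)=\mathbb E[U_1\mid X_0=x]-\sigma(x),$$
and put $\varepsilon'=\varepsilon+\varepsilon^2$.

**Lemma 7.** *There is $x\in[2\log\varepsilon,0]$ such that one of the following holds on $J_x=[x-\varepsilon',x+\varepsilon']$:*

*(i) for some $z\in J_x$, we have $D\le0$ to the left of $z$ and $D\ge0$ to the right of $z$;*

*(ii) $|D|\le a_0:=\varepsilon^{-C}e^{-\pi^2/(2\varepsilon)}$.*

*Proof.* Let $G(q)=\psi(q)-n(1-e^{-q/n})$. By (6),
$$D(\log q)=(e^{-q/n})^n-(1-\psi(q)/n)^n.$$
The two bases lie in $[0,1]$ and their difference is $G(q)/n$. So $D(\log q)$ has the sign of $G(q)$, and $|D(\log q)|\le|G(q)|$.

*A bound in a strip.* Stability gives $\mathbb E[e^{-M_1}\mid M_0=q]\ge\frac12e^{-2q}$. Hence $\psi(q)\le1+2q$ for all $q>0$. Put $w=\pi/2-\varepsilon$. For $|\arg q|\le w$, apply (7) with $q_0=|q|/\cos(\arg q)$. In that sector we also have $|n(1-e^{-q/n})|\le|q|$ and $|1+q|\ge\max\{1,|q|\}$. Thus
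$$g(z)=\frac{G(e^z)}{1+e^z}\qquad\text{satisfies}\qquad|g|\le C\varepsilon^{-3/2}\quad\text{on }|\operatorname{Im}z|<w.$$

*Zeros.* Suppose (i) fails for every $x\in[2\log\varepsilon,0]$. Then each $J_x$ contains points $x_1<x_2$ with $g(x_1)>0>g(x_2)$. Since $g$ is analytic, the interior of each $J_x$ contains a zero at which $g$ passes from positive to negative. Between any two such zeros lies another zero.

Fix $y\in J_{\log\varepsilon}$ and let $R=\log(1/\varepsilon)-1$. If $2k\varepsilon'\le R$, the interval $(y,y+2k\varepsilon')$ contains at least $2k-1$ zeros. So the $l$-th zero to the right of $y$ lies within $(l+2)\varepsilon'$ of $y$, provided $(l+2)\varepsilon'\le R$. The same holds to the left.

*Smallness.* The map $z\mapsto\tanh(\pi(z-y)/(4w))$ takes the strip conformally onto the unit disc and sends $y$ to $0$. Put $\mathcal G(s)=-\log\tanh(\pi s/(4w))$, a positive decreasing function of $s>0$. Dividing out the Blaschke factors of the zeros just found gives
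$$\log|g(y)|\le\log(C\varepsilon^{-3/2})-2\sum_{l\ge1,\ (l+2)\varepsilon'\le R}\mathcal G\big((l+2)\varepsilon'\big)\le\log(C\varepsilon^{-3/2})-\frac2{\varepsilon'}\int_{3\varepsilon'}^R\mathcal G.$$
Since $\int_0^\infty-\log\tanh s\,ds=\pi^2/8$, we have $\int_0^\infty\mathcal G=\pi w/2$. The omitted parts satisfy
$$\int_0^{3\varepsilon'}\mathcal G\le C\varepsilon\log(1/\varepsilon),\qquad\int_R^\infty\mathcal G\le Ce^{-R}\le C\varepsilon.$$
Hence $\log|g(y)|\le-\pi^2/(2\varepsilon)+C\log(1/\varepsilon)$. As $|D(y)|\le2|g(y)|$, alternative (ii) holds for $x=\log\varepsilon$. ∎

Take $x$ from Lemma 7 and let $I=[x-\varepsilon,x+\varepsilon]$. On $J_x$ we have $\sigma'\ge c_0\varepsilon^2$ for an absolute $c_0>0$. Let $m$ be an integer with $\varepsilon^{-5}\le m\le m_*:=\lfloor2/a_0\rfloor$, and put $h=4/(c_0\varepsilon^2m)\le\varepsilon^2$. Start $X$ anywhere in $I$, let $\tau$ be its exit time from $I$, and steer until $\tau$ as follows.

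- In case (i), steer by $+h$ when $X_{j-1}\ge z$ and by $-h$ otherwise. Put $V_j=|U_j-\sigma(z)|$.
- In case (ii), steer by $+h$. Put $V_j=U_j$.

For $j\le\tau$ we have $X_{j-1}+h_j\in J_x$ and
$$\mathbb E_{\mathbb Q}[U_j\mid\text{past}]=\sigma(X_{j-1}+h_j)+D(X_{j-1}+h_j).$$
The steering shifts the first term by at least $4/m$. In case (i) the drift does not oppose this shift, and we apply Jensen's inequality. In case (ii) the drift is at most $2/m$ in absolute value. In both cases,
$$\mathbb E_{\mathbb Q}[V_j\mid\text{past}]\ge V_{j-1}+2/m.$$
Since $0\le V_j\le1$, optional stopping gives $\mathbb E_{\mathbb Q}[\tau\wedge m]\le m/2$. Hence $\mathbb Q(\tau\le m)\ge1/2$, and Lemma 5 gives
$$\mathbb P(\tau\le m)\ge p_0:=c\exp(-C\varepsilon^{-4}n/m)$$
from every starting point in $I$.

Stability for $X_0=x$ and the Markov property force $(1-p_0)^{\lfloor d/m\rfloor}\ge1/2$. This yields (8) with $B=\varepsilon^{-5}$, and Lemma 6 proves (b). ∎

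### B.4 Proof of part (c)

Here we regard $U_j$ as the state. Let
$$\mathcal V=(\tfrac12+\varepsilon\mathbb Z)\cap[\tfrac14,\tfrac34],\qquad I_v=[v-\varepsilon,v+\varepsilon],\qquad\Delta(r)=\{u\in\mathbb C:|u-\tfrac12|<r\}.$$
By stability, the chain started at $U_0=v$ stays in $I_v$ through all $d$ layers with probability at least $1/2$.

We use the two-constants theorem [14] in the following form. If $g$ is holomorphic on $\Delta(r)$, with $|g|\le A_1$ there and $|g|\le A_0\le A_1$ on the real diameter, then
$$|g|\le A_1^{2/3}A_0^{1/3}\qquad\text{on }\Delta(r/2). \tag{9}$$
Indeed, in either half-disc, the diameter has harmonic measure at least $1-\frac4\pi\arctan\frac12>\frac13$ at points of $\Delta(r/2)$.

Consider a *window* of $m$ consecutive layers, renumbered $1,\dots,m$. Call it *tight* if, for every $v\in\mathcal V$, some starting state in $I_v$ has probability at most $\varepsilon$ of leaving $I_v$ during the window.

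Until the final step we assume that the window is tight. Conditioning on the state at time $s$ then yields, for each $v$ and $s$, a state $u_{v,s}\in I_v$ from which the probability of leaving $I_v$ in the rest of the window is at most $\varepsilon$. Define
$$F_j(u)=\mathbb E[U_j\mid U_{j-1}=u],\qquad H_{s,t}=F_t\circ\dots\circ F_{s+1},\qquad H_{t,t}=\mathrm{id}.$$
For $r\le1/24$ and an integer $\ell\ge1$, let $\mathcal P(r,\ell)$ be the statement:

> Whenever $0\le s\le t\le m$ and $t-s\le\ell$, the map $H_{s,t}$ extends holomorphically to $\Delta(r)$ and satisfies $|H_{s,t}-\mathrm{id}|\le r/20$ there.

**Lemma 8 (One layer).** *$\mathcal P(1/24,1)$ holds.*

*Proof.* Put $q(u)=-\log(1-u)$. For $u\in\Delta(1/10)$ we have $|q(u)-\log2|\le\log(5/4)$. This implies $\operatorname{Re}(1/q(u))\ge1$ and $|q(u)|\ge2/5$.

Let $v$ be the largest point of $\mathcal V$, and let $q_0=q(u_{v,j-1})\in[1,2]$. Then
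$$\mathbb E[e^{-M_j}\mid M_{j-1}=q_0]\ge(1-\varepsilon)(\tfrac14-\varepsilon)\ge\tfrac15,$$
so $\psi_j(q_0)\le\log5$. By (7), $|\psi_j(q(u))|\le C$ on $\Delta(1/10)$. Hence $F_j(u)=1-(1-\psi_j(q(u))/n_j)^{n_j}$ is holomorphic there and bounded by $1+e^C$.

For every $v$ we have $|F_j(u_{v,j-1})-u_{v,j-1}|\le3\varepsilon$. Each real point of $\Delta(1/12)$ is within $2\varepsilon$ of one of these states. Cauchy's estimate for $F_j'$ therefore gives $|F_j-\mathrm{id}|\le C\varepsilon$ on the real diameter of $\Delta(1/12)$. By (9), $|F_j-\mathrm{id}|\le C\varepsilon^{1/3}$ on $\Delta(1/24)$, which is at most $1/480$ for small $\varepsilon$. ∎

The next lemma compares the maps $H_{s,t}$ with the random chain. We have no upper bound on the noise in a layer, so the comparison uses convexity.

**Lemma 9 (Comparison).** *Assume $\mathcal P(r,\ell)$ with $r\ge\sqrt\varepsilon$.*

*(i) If $t-s\le\ell$, then $|H_{s,t}(u)-u|\le21\varepsilon$ for all real $u\in\Delta(r/4)$.*

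*(ii) If $500\le m\le\ell$, then from every starting state in $I_{1/2}$, the chain leaves $I_{1/2}$ during the window with probability at least $(\varepsilon/e)\exp(-Cn/m)$.*

*Proof.* Fix $s\le t$ with $t-s\le\ell$. Choose a sign and let $f(y)=r\exp(\pm(y-\frac12)/r)$. For real $u$ with $|u-\frac12|\le r/2$ and for $s\le j\le t$, Cauchy's estimates give
$$|H_{j,t}(u)-\tfrac12|\le0.55r,\qquad|H_{j,t}'(u)-1|\le0.1,\qquad|H_{j,t}''(u)|\le0.4/r.$$
On this interval, the function $V_j=f\circ H_{j,t}$ therefore satisfies
$$V_j''=\frac{V_j}r\Big(\frac{(H_{j,t}')^2}r\pm H_{j,t}''\Big)\ge0,\qquad\tfrac12\le|V_j'|\le2.$$
Extend $V_j$ to $\mathbb R$ by its tangent lines at the two endpoints. The extension is convex, and $|V_j|\le3/2$ on $[0,1]$. If $j>s$ and $|u-\frac12|\le r/3$, then $|F_j(u)-\frac12|<r/2$, and so $V_j(F_j(u))=V_{j-1}(u)$.

Let $v\in\mathcal V$ satisfy $|v-\frac12|\le r/4$. Start the chain at time $s$ from $u\in I_v$, and let $\tau$ be its exit time from $I_v$. Steer every layer by a constant $h\in[0,\varepsilon]$, taking $h=0$ if the chosen sign is negative. Steering replaces a state $y\in I_v$ by a state $y^h\in[y+h/4,\,y+h]$, which still satisfies $|y^h-\frac12|\le r/3$. By Jensen's inequality,
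$$\mathbb E_{\mathbb Q}[V_j(U_j)\mid U_{j-1}=y]\ge V_j(F_j(y^h))=V_{j-1}(y^h)\ge V_{j-1}(y)+h/8.$$

Put $p=\mathbb Q(\tau\le t)$. On $\{\tau>t\}$ we have $V_t(U_t)=f(U_t)\le f(u)+4\varepsilon$. On $\{\tau\le t\}$ we have $V_\tau(U_\tau)-V_s(u)\le3$. Optional stopping gives
$$(1-p)\frac{(t-s)h}8\le3p+(1-p)\big(f(u)+4\varepsilon-f(H_{s,t}(u))\big).$$
If $p\le1/2$, it follows that
$$f(H_{s,t}(u))-f(u)+\frac{(t-s)h}8\le4\varepsilon+6p. \tag{10}$$

For (i), take $h=0$ and $u=u_{v,s}$, so that $p\le\varepsilon$. On the relevant interval, $\frac12\le|f'|\le2$. Using (10) with both signs gives $|H_{s,t}(u_{v,s})-u_{v,s}|\le20\varepsilon$. Every real point of $\Delta(r/4)$ is within $2\varepsilon$ of such a state, and $|H_{s,t}'-1|\le0.1$. This proves (i).

For (ii), take the positive sign, $v=\frac12$, $s=0$, $t=m$ and $h=500\varepsilon/m$. By (i), $f(H_{0,m}(u))-f(u)\ge-42\varepsilon$ for every $u\in I_{1/2}$. So either $p>1/2$, or (10) gives $6p\ge(62.5-42-4)\varepsilon$. In both cases $p\ge\varepsilon$, and Lemma 5 proves (ii). ∎

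**Lemma 10 (Renormalization).** *Let $K=\lfloor\varepsilon^{-1/6}/320\rfloor$. If $r\ge\sqrt\varepsilon$, then $\mathcal P(r,\ell)$ implies $\mathcal P(r/16,K\ell)$.*

*Proof.* Let $t-s\le\ell$. Apply (9) on $\Delta(r/4)$, using Lemma 9(i) on the diameter. On $\Delta(r/8)$ we obtain
$$|H_{s,t}-\mathrm{id}|\le(r/20)^{2/3}(21\varepsilon)^{1/3}\le r(\varepsilon/r)^{1/3}\le r\varepsilon^{1/6}.$$
A composition of at most $K\ell$ layers splits into at most $K$ such maps. A point of $\Delta(r/16)$ moves in total by at most $Kr\varepsilon^{1/6}\le(r/16)/20$. In particular it stays in $\Delta(r/8)$, so the composition is holomorphic on $\Delta(r/16)$. ∎

Start from Lemma 8 and apply Lemma 10 a total of $i=\lfloor\log_{16}(\varepsilon^{-1/2}/24)\rfloor$ times. Every tight window then satisfies $\mathcal P(r,m_*)$ for some $r\ge\sqrt\varepsilon$, where
$$m_*=K^i\in\big[e^{c\log^2(1/\varepsilon)},\ e^{C\log^2(1/\varepsilon)}\big].$$

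Finally, let $500\le m\le m_*$, and cut the net into $\lfloor d/m\rfloor$ disjoint windows of length $m$. Each window has a point $v\in\mathcal V$ such that, from every starting state in $I_v$, the chain leaves $I_v$ during that window with probability at least
$$p_0=(\varepsilon/e)\exp(-Cn/m).$$
For a tight window this is Lemma 9(ii). For any other window it follows from the definition of tightness.

Since $|\mathcal V|\le1/\varepsilon$, a single $v$ serves at least $\varepsilon\lfloor d/m\rfloor$ windows. Stability for the input with $U_0=v$ and the Markov property give
$$(1-p_0)^{\varepsilon\lfloor d/m\rfloor}\ge\tfrac12.$$
Hence $d\le3m\varepsilon^{-2}\exp(Cn/m)$. This implies (8) with $B=\varepsilon^{-3}$, and Lemma 6 proves (c). ∎

## C Proof of Corollary 1

The lower bounds are Theorem 5(b) and (c). The upper bounds involving $\log d$ follow from Theorem 4.

It remains to prove the upper bound $\varepsilon^{-C}d$. Take ReLU, zero biases and constant width $n=\lceil50d/\varepsilon^2\rceil$. By (2), $M_j/M_0$ is a product of $j$ independent factors, each of mean $1$ and variance $5/n$. The $L^2$ maximal inequality for martingales gives
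$$\mathbb P\Big(\max_{j\le d}|M_j/M_0-1|>\varepsilon/2\Big)\le4\varepsilon^{-2}\big((1+5/n)^d-1\big)\le\tfrac12.$$
Since $|\log(1\pm\varepsilon/2)|\le\varepsilon$, this homogeneous net is $\varepsilon$-stable. ∎
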